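\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newcommand{\reals}{\mathbb R}
\newcommand{\ones}{\mathbf 1}
\newcommand{\tran}{{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bp}{\boldsymbol p}
\newcommand{\bsf}{\boldsymbol f}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Periodic global averaging can turn gradient tracking\\ into gradient ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng and Jiang proposed GT-PGA, which replaces every $\tau$th gossip round of Gradient Tracking (GT) by a global average, and bounded its gradient norm on nonconvex problems. We show that the averaging can reverse the direction in which the method moves, even with exact gradients. Let $\beta$ be the mixing rate, let $L$ be the smoothness constant of the local costs, and suppose $m=\min\{\tau,1/(1-\beta)\}\ge 50$. For every stepsize $\alpha\ge 25/(mL)$ we construct a network with a symmetric positive definite mixing matrix $W$ on which every bounded objective of sufficiently small curvature can be split among the agents so that, from a common nonstationary start, vanilla GT descends and GT-PGA ascends. Both runs satisfy an $O(1/K)$ first-order bound. For one such objective, GT-PGA converges to the global maximizer from every initial point. We also locate the onset of this failure, in the worst case over symmetric positive definite $W$. Strict saddles are linearly unstable when $\alpha\le 1/(10mL)$. They are also linearly unstable, for any $\alpha<2/L$, when $(\tau-1)\omega\le\pi\sqrt{(1-\omega)(1-\alpha L/2)}$, where $\omega=\|I-W\|_2$. The constant $\pi$ cannot be raised above $7\pi/6$. Finally, for the adapt-then-combine form of GT, we give an example in which gossip alone descends, periodic averaging alone descends, and their combination ascends.
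\end{abstract}

\section{Introduction}

Consider $n$ agents that exchange information over a network in order to solve
\begin{equation}\label{eq:prob}
\text{minimize}\quad f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where $x\in\reals^d$ and only agent $i$ knows the smooth, possibly nonconvex cost $f_i$. In Gradient Tracking (GT) \cite{XZSX15,DS16,NOS17}, each agent steps along a running estimate of $\nabla f$, and both the iterates and the estimates are mixed by gossip. The dependence of GT on the network has been refined in \cite{KLS21,AY22}, and its sharpness has recently been studied in \cite{TCX26,ACS26}.

Gossip is slow on sparse networks, and one remedy is an occasional exact average. Periodic global averaging (PGA) was added to gossip SGD in \cite{CYZ+21}, and randomly timed server rounds were added to GT in \cite{WC23}. Feng and Jiang \cite{FJ24} introduced GT-PGA, which averages every $\tau$ iterations. It interpolates between vanilla GT, which never averages, and GT with local updates (LU-GT) \cite{NAYU23} on a complete graph, which never gossips between averages. They bound its mean squared gradient norm for stepsizes
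\begin{equation}\label{eq:FJ}
\alpha\le\min\Big\{\frac1{2L},\ \frac{1}{4\sqrt6\,\beta\tau^2L}\Big\},
\end{equation}
argue that it improves on both of these methods, and ask whether PGA can be added to other forms of GT.

A small gradient does not distinguish a minimizer from a maximizer. For gradient methods this is usually harmless, because strict saddles are unstable. This was shown for gradient descent in \cite{LSJR16}, for decentralized primal--dual methods and EXTRA in \cite{HRL18,QP25}, and for GT with fixed mixing matrices by Daneshmand, Scutari, and Kungurtsev \cite{DSK20}, whose work is the closest to ours. Time-varying iteration maps are treated in \cite{MB26}. In the opposite direction, SGD with a large stepsize can converge to a local maximum \cite{ZLSU22}, through a mechanism that relies on multiplicative noise.

We ask how far GT-PGA can be pushed, in stepsize and in period, before it loses this protection. It turns out that GT-PGA can fail without diverging: the agents agree and the gradients vanish, but the method is maximizing $f$. To our knowledge, such a reversal by averaging has not been observed before. Our contributions, all for exact gradients, are as follows.
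\begin{itemize}
\item We construct networks and splittings of the objective on which GT-PGA ascends while vanilla GT, with the same stepsize, descends. The construction works for every bounded objective of sufficiently small curvature, provided $\alpha L\ge25/m$ and $m:=\min\{\tau,1/(1-\beta)\}\ge50$.
\item We give conditions under which strict saddles remain linearly unstable; they include the whole range \eqref{eq:FJ}. In the worst case over symmetric positive definite mixing matrices, they match the construction up to a constant factor in the stepsize, and asymptotically up to a factor $7/6$ in the period.
\item We show that the adapt-then-combine form of GT is not a remedy. With that form, there is an instance on which vanilla GT and LU-GT both descend and their combination ascends.
\end{itemize}
Section~\ref{sec:algo} recalls the algorithm and states the results, and Section~\ref{sec:analysis} proves them. Section~\ref{sec:exp} evaluates a concrete instance, and Section~\ref{sec:conclusion} lists what remains open.

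\paragraph{Notation.}
Boldface letters stack the agents' vectors, as in $\bx=\mathrm{col}\{x_1,\dots,x_n\}$. An $n\times n$ matrix acts on $\reals^{nd}$ through its Kronecker product with $I_d$. We write $J=\frac1n\ones\ones^\tran$, $\bar x=\frac1n\sum_ix_i$, $\hat\bx=(I-J)\bx$, and $\overline{\nabla f}(\bx)=\frac1n\sum_i\nabla f_i(x_i)$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

\section{Descent and ascent under periodic global averaging}\label{sec:algo}

Let $\nabla\bsf^{(k)}=\mathrm{col}\{\nabla f_i(x_i^{(k)})\}$. Given a stepsize $\alpha>0$ and a period $\tau\ge2$, GT-PGA starts from any $\bx^{(0)}$, sets $\bg^{(0)}=\nabla\bsf^{(0)}$, and iterates
\begin{equation}\label{eq:gt}
\begin{aligned}
\bx^{(k+1)}&=W^{(k)}\big(\bx^{(k)}-\alpha\bg^{(k)}\big),\\
\bg^{(k+1)}&=W^{(k)}\bg^{(k)}+U^{(k)}\big(\nabla\bsf^{(k+1)}-\nabla\bsf^{(k)}\big),
\end{aligned}
\qquad
W^{(k)}=\begin{cases}J&\text{if $\tau$ divides $k+1$,}\\ W&\text{otherwise,}\end{cases}
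\end{equation}
with $U^{(k)}=I$. Vanilla GT has $W^{(k)}=W$ for all $k$. The choice $U^{(k)}=W^{(k)}$ gives the \emph{adapt-then-combine} (ATC) form \cite{XZSX15}; we mean $U^{(k)}=I$ unless we say otherwise. Both forms conserve $\bar g-\overline{\nabla f}(\bx)$. We call a solution \emph{admissible} if this quantity is zero, as it is under the initialization above. We use the assumptions of \cite{FJ24}, without gradient noise.

\begin{assumption}[Mixing matrix]\label{ass:mixing}
$W\ones=W^\tran\ones=\ones$ and $\beta:=\|W-J\|_2\in(0,1)$.
\end{assumption}
\begin{assumption}[Smoothness]\label{ass:smooth}
Each $f_i$ is $L$-smooth, and $f$ is bounded below.
\end{assumption}

Two quantities govern the results:
\[
m:=\min\Big\{\tau,\frac1{1-\beta}\Big\},\qquad \omega:=\|I-W\|_2 .
\]
For symmetric positive definite $W$, the slowest gossip mode decays at rate $1-\beta$ and the fastest at rate $\omega$.

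All our examples split a given objective $f$ as
\begin{equation}\label{eq:split}
f_i(x)=f(x)+\frac{h_i}{2}\|x\|^2,\qquad h\in\reals^n,\quad \ones^\tran h=0 .
\end{equation}
We say that a run \emph{descends} if
\begin{equation}\label{eq:summable}
\sum_{k\ge0}\Big(\|\overline{\nabla f}(\bx^{(k)})\|^2+\|\nabla f(\bar x^{(k)})\|^2+\|\hat\bx^{(k)}\|^2\Big)<\infty
\end{equation}
and $f(\bar x^{(k)})$ converges to a limit below $f(\bar x^{(0)})$. It \emph{ascends} if \eqref{eq:summable} holds and $f(\bar x^{(k)})$ converges to a limit above $f(\bar x^{(0)})$. In both cases, the error measure of \cite[Theorem~1]{FJ24} after $K$ iterations is $O(1/K)$.

For $C^2$ costs, a stationary point $x^\star$ of $f$ is a \emph{strict saddle} if $\nabla^2f(x^\star)$ has a negative eigenvalue. This includes nondegenerate maxima. The linearization of \eqref{eq:gt} at $(\ones\otimes x^\star,0)$ is the same recursion with costs $\frac12\ip{x}{\nabla^2f_i(x^\star)x}$. We call $x^\star$ \emph{linearly unstable} if some admissible solution of the linearization grows exponentially, and \emph{linearly stable} if all of them decay exponentially.

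\begin{theorem}[Ascent of GT-PGA]\label{thm:ascent}
Let $\beta\in(0,1)$ and $\tau$ satisfy $m\ge50$, let $n\ge\max\{64,\frac{10}{m(1-\beta)}\}$, and let $\alpha L\ge25/m$. There exist a symmetric positive definite $W$ with nonnegative entries that satisfies Assumption~\ref{ass:mixing} with this $\beta$, a vector $h$ with $\ones^\tran h=0$, and $\ell>0$ with the following property. For every $d$ and every bounded $\ell$-smooth $f\colon\reals^d\to\reals$, the costs \eqref{eq:split} satisfy Assumption~\ref{ass:smooth}, and:
\begin{enumerate}
\item[(a)] If $\bx^{(0)}=0$ and $\nabla f(0)\ne0$, then vanilla GT descends and GT-PGA ascends.
\item[(b)] If $f(x)=\ell e^{-\|x\|^2/2}$, then from every $\bx^{(0)}\in\reals^{nd}$ all agents in GT-PGA converge linearly to the global maximizer of $f$, which is linearly stable.
\end{enumerate}
\end{theorem}

By translation, the origin in (a) can be any nonstationary point. The number $\ell$ depends on $n,\beta,\tau,\alpha$, and we do not quantify it. The stepsizes in Theorem~\ref{thm:ascent} can be arbitrarily small multiples of $1/L$, but they lie outside \eqref{eq:FJ}. The next result says when this behavior is impossible.

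\begin{theorem}[Instability of strict saddles]\label{thm:safe}
Let Assumptions~\ref{ass:mixing} and~\ref{ass:smooth} hold with $C^2$ costs. Every strict saddle is linearly unstable for GT-PGA in each of the following cases.
\begin{enumerate}
\item[(a)] $W$ is symmetric positive definite ($W=I$ is also allowed), $\alpha L<2$, and
\begin{equation}\label{eq:pi}
(\tau-1)\,\omega\le\pi\sqrt{(1-\omega)(1-\alpha L/2)} .
\end{equation}
\item[(b)] $\alpha L\le\min\{\frac12,\frac1{9\beta\tau^2}\}$. This contains the range \eqref{eq:FJ}.
\item[(c)] $W$ is symmetric positive semidefinite and $\alpha L\le\frac1{10m}$.
\end{enumerate}
For vanilla GT with symmetric positive definite $W$, every strict saddle is linearly unstable for every $\alpha>0$.
\end{theorem}

For symmetric positive definite $W$, the two theorems give the following picture.
\begin{itemize}
\item Without averaging, or without gossip ($W=I$), no strict saddle is stable at any $\alpha<2/L$. The failure needs both operations.
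\item Averaging at intervals shorter than roughly $\pi/\omega$ is safe even if $\alpha L\tau$ is large. This condition involves the \emph{fastest} gossip mode, so it becomes more restrictive as gossip gets stronger.
\item Once $\alpha L\ge 25/m$, with $m\ge50$, a first-order bound no longer certifies that GT-PGA is minimizing, even on instances where vanilla GT is.
\end{itemize}

\begin{corollary}\label{cor:sharp}
For every $\beta$ and $\tau$ with $m\ge50$, Theorem~\ref{thm:safe}(c) is false if $\frac1{10m}$ is replaced by $\frac{25}m$. Theorem~\ref{thm:safe}(a) is false, even on star graphs, if $\pi$ is replaced by any constant larger than $7\pi/6$.
\end{corollary}

The proof of Theorem~\ref{thm:ascent} exploits the disagreement that remains in $\bg$ after an averaging step. The ATC form leaves no such disagreement, and with $W=I$ it is the LU-GT method of \cite{NAYU23} on a complete graph, up to a shift of the communication times. It can nevertheless be reversed.

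\begin{theorem}[Ascent of the ATC form]\label{thm:atc}
There exist $n$, the Laplacian $\cL$ of a connected graph with nonnegative weights, and $a\in\reals^n$ with $\ones^\tran a=0$, such that the following holds for all sufficiently large $\tau$ and all $\alpha>0$. Put $W=I-\cL/\tau$ and $h=a/(\alpha\tau)$. There is $\ell>0$ such that, for every bounded $\ell$-smooth $f$ with $\nabla f(0)\neq0$, the ATC form applied to \eqref{eq:split} from $\bx^{(0)}=0$ descends with gossip alone, descends with averaging alone ($W$ replaced by $I$), and ascends with both.
\end{theorem}

\section{Algorithm analysis}\label{sec:analysis}

The examples rest on two lemmas. The \emph{drift inequality} shows that on the costs \eqref{eq:split}, one period of the method acts like a gradient step of length $\mu\alpha$, where $\mu$ does not depend on $f$. The \emph{negative drift} lemma constructs a network with $\mu<0$.

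Consider either form of \eqref{eq:gt}, with $W=I$ allowed. We regard vanilla GT as having period one, and define $U^{(-1)}$ by periodicity. Let $H=\mathrm{diag}(h)$ and $\bp^{(k)}=\mathrm{col}\{\nabla f(x_i^{(k)})\}$, so that $\nabla\bsf^{(k)}=H\bx^{(k)}+\bp^{(k)}$. In terms of $\by^{(k)}=\bg^{(k)}-U^{(k-1)}\bp^{(k)}$,
\begin{align*}
\bx^{(k+1)}-\bx^{(k)}&=(W^{(k)}-I)\hat\bx^{(k)}-\alpha W^{(k)}\big(\by^{(k)}+U^{(k-1)}\bp^{(k)}\big),\\
\by^{(k+1)}&=W^{(k)}\big(\by^{(k)}+U^{(k-1)}\bp^{(k)}\big)+U^{(k)}\big(H(\bx^{(k+1)}-\bx^{(k)})-\bp^{(k)}\big).
\end{align*}
Admissibility and $\ones^\tran h=0$ give $J\by^{(k)}=JH\hat\bx^{(k)}$. Thus the right-hand sides are linear in $(\hat\bx^{(k)},\hat\by^{(k)},\bp^{(k)})$. Let $\zeta_r=(\hat\bx^{(r\tau)},\hat\by^{(r\tau)})$, and let $P_r$ collect the vectors $\bp^{(k)}$ with $r\tau\le k<(r+1)\tau$. Then
\[
\zeta_{r+1}=\Theta\zeta_r+B_1P_r,\qquad \bar x^{((r+1)\tau)}=\bar x^{(r\tau)}+B_2\zeta_r+B_3P_r,
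\]
where the matrices do not depend on $f$ and act identically on the $d$ coordinates.

We call the method \emph{internally stable} if $\Theta$ has spectral radius less than one. In that case set
\[
\xi_r:=\bar x^{(r\tau)}+B_2(I-\Theta)^{-1}\zeta_r,
\qquad\text{so that}\qquad
\xi_{r+1}-\xi_r=\big(B_3+B_2(I-\Theta)^{-1}B_1\big)P_r .
\]
If every block of $P_r$ equals $p\in\reals^d$, the last expression is $-\mu\alpha p$ for a scalar $\mu$, which we call the \emph{drift}. For a linear $f$ with gradient $p$, the sequence $\zeta_r$ converges, so $-\mu\alpha p$ is also the limiting displacement of $\bar x$ per period. Internal stability and the drift can therefore be computed with $d=1$ and $f(x)=px$.

\begin{lemma}[Drift inequality]\label{lem:drift}
Suppose the method is internally stable and $\mu\ne0$. There are a norm $|\cdot|$ and constants $\varrho\in(0,1)$, $C$, and $\ell_0>0$, with the constants independent of $d$ and $f$, such that the following holds whenever $f$ is $\ell$-smooth and $0<\ell\le\ell_0$. With $G_r=\|\nabla f(\xi_r)\|$, $Z_r=|\zeta_r|$, and $V_r=\mathrm{sign}(\mu)f(\xi_r)+\ell Z_r^2$, every admissible solution satisfies
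\begin{gather}
V_{r+1}\le V_r-\tfrac12\alpha|\mu|G_r^2-\tfrac12(1-\varrho)\ell Z_r^2,\label{eq:lyap}\\
\|\xi_{r+1}-\xi_r\|+\|x_i^{(k)}-\xi_r\|\le C(G_r+Z_r)\quad\text{for all $i$ and } r\tau\le k<(r+1)\tau.\label{eq:close}
\end{gather}
If moreover $f$ is bounded, $\nabla f(0)\neq0$, and the algorithm starts at $\bx^{(0)}=0$, then the run descends if $\mu>0$ and ascends if $\mu<0$.
\end{lemma}

\begin{proof}
For $d=1$, choose an inner product in which $\Theta$ has norm at most some $\varrho\in(0,1)$, and extend it coordinatewise. Below, $C$ denotes constants independent of $d$, $f$, and $\ell$.

Let $E_r$ be the maximum of $\|\nabla f(x_i^{(k)})-\nabla f(\xi_r)\|$ over all agents and all $k$ in period $r$. Each $x_i^{(k)}-\xi_r$ is linear in $(\zeta_r,P_r)$, so its norm is at most $C(Z_r+G_r+E_r)$. Hence $E_r\le C\ell(Z_r+G_r+E_r)$, and for small $\ell$ we get $E_r\le C\ell(G_r+Z_r)$. This gives \eqref{eq:close}, together with
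\[
\|\xi_{r+1}-\xi_r+\mu\alpha\nabla f(\xi_r)\|\le C\ell(G_r+Z_r),\qquad Z_{r+1}\le(\varrho+C\ell)Z_r+CG_r .
\]
Put $\varsigma=\mathrm{sign}(\mu)$. Since $\varsigma f$ is $\ell$-smooth, Young's inequality gives, for small $\ell$,
\begin{align*}
\varsigma f(\xi_{r+1})&\le\varsigma f(\xi_r)-\alpha|\mu|G_r^2+C\ell G_r(G_r+Z_r)+C\ell(G_r^2+\ell^2Z_r^2)\\
&\le\varsigma f(\xi_r)-\tfrac34\alpha|\mu|G_r^2+C\ell^2Z_r^2 .
\end{align*}
Because $\varrho^2<\varrho$, it also gives $Z_{r+1}^2\le\varrho Z_r^2+CG_r^2$ for small $\ell$. Adding $\ell$ times this inequality and decreasing $\ell_0$ proves \eqref{eq:lyap}.

If $f$ is bounded, then $V_r$ converges and $\sum_r(G_r^2+Z_r^2)<\infty$. By \eqref{eq:close} and smoothness, \eqref{eq:summable} holds and $\varsigma f(\bar x^{(k)})\to\lim_rV_r$. If $\bx^{(0)}=0$, then $\bg^{(0)}=\bp^{(0)}=\ones\otimes\nabla f(0)$, so $\zeta_0=0$ and $\xi_0=0$. Therefore $\lim_rV_r\le\varsigma f(0)-\frac12\alpha|\mu|\,\|\nabla f(0)\|^2<\varsigma f(0)$.
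\end{proof}

Our network has one hub with negative curvature and $n-1$ identical leaves. Let $v_1=\sqrt{n-1}$ and $v_i=-1/\sqrt{n-1}$ for $i\ge2$. For $\lambda=1-\omega$ and $a>0$, put
\begin{equation}\label{eq:hub}
W=J+\lambda\frac{vv^\tran}{n}+\beta\Big(I-J-\frac{vv^\tran}{n}\Big),\qquad
\alpha h_1=-a,\qquad \alpha h_i=\frac a{n-1}\quad(i\ge2).
\end{equation}
The weight between the hub and a leaf is $\omega/n$, and the weight between two leaves is $\frac{n(1-\beta)-\omega}{n(n-1)}$. So for $0<\omega<1$ and $1-\omega\le\beta\le1-\omega/n$, the matrix $W$ is nonnegative and positive definite, with $\|W-J\|_2=\beta$ and $\|I-W\|_2=\omega$. The graph is a star when $\beta=1-\omega/n$.

\begin{lemma}[Negative drift]\label{lem:hub}
Let $n\ge64$ and $50\le m\le\tau$. There exist $\omega\in[1/m,10/m]$ and $a\in(0,2.4\,\omega]$ such that, for every $\beta\in[1-\omega,1-\omega/n]$, vanilla GT and GT-PGA are internally stable on \eqref{eq:hub}, vanilla GT has positive drift, and GT-PGA has negative drift. If $m=\tau$, one can also ensure $(\tau-1)\omega\le7\pi/6+o(1)$ as $n,\tau\to\infty$.
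\end{lemma}

\begin{proof}
Take $d=1$ and $f(x)=px$. Put $q=\alpha p$, $N=\tau-1$, and
\[
b=\frac a{\sqrt{n-1}},\qquad c=\frac{n-2}{n-1}\,a,\qquad e=c-b^2,\qquad \epsilon=\frac{b^2}{c^2}=\frac{n-1}{(n-2)^2}\le\frac1{60}.
\]
Then $\alpha H\ones=-bv$ and $\alpha Hv=-b\ones-cv$. Thus $W$, $J$, and $H$ preserve $\mathrm{span}\{\ones,v\}$ and its orthogonal complement, whose elements we call leaf modes.

\emph{Step 1: the hub mode.} Let $u_k$ and $w_k$ be the coefficients of $v$ in $\bx^{(k)}$ and $\alpha\bg^{(k)}$. Admissibility gives $\alpha\bar g^{(k)}=q-bu_k$, and \eqref{eq:gt} becomes
\begin{gather*}
\bar x^{(k+1)}=\bar x^{(k)}-(q-bu_k),\qquad u_{k+1}=\lambda_k(u_k-w_k),\\
w_{k+1}=\lambda_kw_k+b(q-bu_k)-c(u_{k+1}-u_k),
\end{gather*}
where $\lambda_k=\lambda$ at gossip steps and $\lambda_k=0$ at averaging steps. Eliminating $w$ over two gossip steps gives
\begin{equation}\label{eq:osc}
u_{k+2}-\lambda(2+c)u_{k+1}+\lambda(\lambda+e)u_k=-\lambda bq .
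\end{equation}
The characteristic polynomial takes the value $D:=\omega^2-\lambda b^2$ at $1$. If its roots are nonreal and $\lambda(\lambda+e)<1$, then the hub mode of vanilla GT is stable and $u_k\to-\lambda bq/D$. The drift of vanilla GT is then $1+\lambda b^2/D=\omega^2/D>0$.

For GT-PGA, let $z_k$ solve the homogeneous version of \eqref{eq:osc} with $z_0=0$ and $z_1=\lambda$, and let $s_k=\sum_{j<k}z_j$. Every period after the first starts with $u_0=0$, where we count time from the start of the period. Hence $u_k=-z_kw_0-bq\,s_k$ for $0\le k\le N$. The averaging step gives
\[
w_\tau=bq+eu_N=\theta w_0+bq\,(1-\theta-es_\tau),\qquad \theta:=-ez_N .
\]
During the period, $\bar x$ moves by $-\tau q-bs_\tau w_0-b^2q\sum_{k=0}^Ns_k$. If $|\theta|<1$, the hub mode is stable and $w_0$ tends to $bq\,(1-es_\tau/(1-\theta))$ over successive periods. The drift is then
\begin{equation}\label{eq:mu}
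\mu=\tau+b^2\sum_{k=0}^{\tau}s_k-\frac{e\,b^2s_\tau^2}{1-\theta}.
\end{equation}

\emph{Step 2: the leaf modes.} These obey the equations for $(u,w)$ with $(\lambda,b,c)$ replaced by $(\beta,0,-a')$, where $a'=a/(n-1)$. In the stated parameter ranges, $0<a'<\beta$. The characteristic polynomial $(t-\beta)^2-\beta a'(1-t)$ is positive at $0$ and $1$ and negative at $\beta$, so its roots satisfy $0<t_-<t_+<1$. Its discriminant is $\beta^2a'^2+4\beta a'(1-\beta)$, so $t_+-t_-\ge\beta a'$. The analogue of $\theta$ is $\beta a'(t_+^N-t_-^N)/(t_+-t_-)$, which lies in $(0,1)$. Thus the leaf modes are stable for both methods. They do not affect $\bar x$.

\emph{Step 3: tuning the oscillation.} Let $\omega$ vary in $[1/m,10/m]\subset(0,1/5]$. Choose $a$ so that \eqref{eq:osc} is undamped, that is, $\lambda(\lambda+e)=1$. This means $e=\omega(1+\lambda)/\lambda\le\frac94\omega$, and we solve $c-\epsilon c^2=e$ by
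\[
c=\frac{2e}{1+\sqrt{1-4\epsilon e}}\le2.3\,\omega .
\]
It follows that $a\le2.4\,\omega$ and $(1-6\epsilon)\omega^2\le D\le\omega^2$. The characteristic roots are $\exp(\pm\mathrm i\phi)$, where $2\sin(\phi/2)=\sqrt D$. Therefore
\[
0.94\,\omega\le\sqrt{1-6\epsilon}\;\omega\le\phi\le1.01\,\omega,\qquad \sin\phi\le\omega,\qquad z_k=\lambda\frac{\sin k\phi}{\sin\phi}.
\]
Between $\omega=1/m$ and $\omega=10/m$, the continuous function $N\phi$ increases by at least $8.39N/m\ge8.39\cdot0.98>5\pi/2$. So there are an integer $j\ge0$ and a subinterval $[\omega_1,\omega_2]$ on which $N\phi$ runs from $(2j+1)\pi$ to $(2j+\frac32)\pi$ while staying between these values. On this subinterval,
\begin{equation}\label{eq:theta}
\theta=\omega(1+\lambda)\frac{|\sin N\phi|}{\sin\phi}\ge(1+\lambda)|\sin N\phi| .
\end{equation}
Also $\cos((N+\frac12)\phi)\le\sin(\phi/2)<\cos(\phi/2)$ there, so
\[
s_\tau=\frac{\lambda}{\sin\phi}\cdot\frac{\cos(\phi/2)-\cos((N+\frac12)\phi)}{2\sin(\phi/2)}>0 .
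\]
Now $\theta=0$ at $\omega_1$ and $\theta>1$ at $\omega_2$. Let $\omega_*$ be the first point of the subinterval where $\theta=1$. By \eqref{eq:mu}, $\mu\to-\infty$ as $\omega\uparrow\omega_*$. Fix $\omega\in(\omega_1,\omega_*)$ with $\mu<0$; there $0\le\theta<1$.

Finally, keep $\omega$ fixed and decrease $a$ slightly. Since $2\epsilon c<1$, this decreases $e$, so $\lambda(\lambda+e)<1$. By continuity, the roots remain nonreal, $|\theta|<1$, and $\mu<0$. Steps 1 and 2 now give all the claims about stability and drift.

If $m=\tau$, then $N\phi<\pi$ at $\omega=1/m$, so we can take $j=0$. At the chosen $\omega$, before the final perturbation, \eqref{eq:theta} and $\theta<1$ give
\[
\sqrt{1-6\epsilon}\;N\omega\le N\phi\le\pi+\arcsin\frac1{2-\omega}.
\]
As $n,\tau\to\infty$, both $\epsilon$ and $\omega$ tend to zero, and the right-hand side tends to $7\pi/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ascent}]
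Take $\omega$ and $a$ from Lemma~\ref{lem:hub}. The given $\beta$ is allowed there, because $\omega/n\le10/(mn)\le1-\beta\le1/m\le\omega$. Choose $\ell\le1/(\alpha m)$ small enough for Lemma~\ref{lem:drift} to apply to both methods. Then $|h_i|+\ell\le25/(\alpha m)\le L$, so Assumption~\ref{ass:smooth} holds. Part (a) follows from Lemma~\ref{lem:drift}.

The function in (b) is positive and $\ell$-smooth, and $V_r=\ell Z_r^2-f(\xi_r)$. Suppose that $V_r\ge0$ for all $r$. Since $V_r\le\ell Z_r^2$, inequality \eqref{eq:lyap} gives $V_{r+1}\le\frac{1+\varrho}2V_r$. Using \eqref{eq:lyap} again, $G_r$ and $Z_r$ decay geometrically. By \eqref{eq:close}, $\xi_r$ has a finite limit $\xi_\infty$. Then $V_r\to-f(\xi_\infty)<0$, a contradiction.

So $V_{r_0}<0$ for some $r_0$, and $f(\xi_r)\ge-V_{r_0}>0$ for all $r\ge r_0$. Hence $\xi_r$ is bounded. Since $G_r,Z_r\to0$ and the origin is the only stationary point, $\xi_r\to0$. Near the origin, $f(0)-f(\xi)$ and $\|\nabla f(\xi)\|^2$ are both comparable to $\|\xi\|^2$. Therefore \eqref{eq:lyap} makes $V_r+f(0)$ decay geometrically, and \eqref{eq:close} gives linear convergence of every agent.

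The linearization at the origin corresponds to $f(x)=-\frac\ell2\|x\|^2$. For this function, \eqref{eq:lyap} makes $V_r=\frac\ell2\|\xi_r\|^2+\ell Z_r^2$ decay geometrically along every admissible solution. This is linear stability.
\end{proof}

We turn to Theorem~\ref{thm:safe}. Fix a strict saddle $x^\star$ and let $A$ be block diagonal with blocks $\alpha\nabla^2f_i(x^\star)$. The linearized recursion is \eqref{eq:gt} with $\alpha\nabla\bsf^{(k)}=A\bx^{(k)}$. The matrix $\bar A:=JAJ$ has a unit eigenvector $\psi=J\psi$ with eigenvalue $1-\rho$, for some $\rho>1$. When $W$ is invertible, eliminating $\bg$ over two gossip steps gives
\begin{equation}\label{eq:second}
W^{-1}\bx^{(k+1)}-(2I-A)\bx^{(k)}+(W-A)\bx^{(k-1)}=0 .
\end{equation}
Let $X_k$ be the matrix solution of \eqref{eq:second} with $X_0=0$ and $X_1=W$, and again put $N=\tau-1$. The next lemma says that no mode can change sign within a short period.

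\begin{lemma}[Positive response]\label{lem:pos}
Under the conditions of Theorem~\ref{thm:safe}(a), $X_N$ is symmetric positive definite.
\end{lemma}

\begin{proof}
Symmetry follows from the power series identity
\[
\sum_kX_kt^k=t\,\big(W^{-1}-(2I-A)t+(W-A)t^2\big)^{-1}.
\]
The case $N=1$ is clear, so let $N\ge2$. Suppose $X_N\gamma=0$. Then $u_k=X_k\gamma$ solves \eqref{eq:second} with $u_0=u_N=0$. Put $E=W^{-1}(I-W)^2$, so that $0\preceq E\preceq\frac{\omega^2}{1-\omega}I$. Taking the inner product of \eqref{eq:second} with $u_k$ and summing gives
\[
\sum_{k=1}^{N-1}\ip{u_k}{(2I-A)u_k}=\sum_{k=1}^{N-2}\ip{u_k}{(2I-A+E)u_{k+1}}\le\cos\frac\pi N\sum_{k=1}^{N-1}\ip{u_k}{(2I-A+E)u_k}.
\]
The last step is the discrete Wirtinger inequality \cite{FTT55}. It holds because $2I-A+E\succ0$ and the path on $N-1$ vertices has largest adjacency eigenvalue $2\cos(\pi/N)$. If $\gamma\ne0$, then $u_1\ne0$, and with $t=\pi/N$ we obtain
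\[
(1-\cos t)(2-\alpha L)\le\frac{\omega^2}{1-\omega}\cos t\le(2-\alpha L)\frac{t^2}2\cos t,
\]
where the second step is \eqref{eq:pi}. This contradicts $1-\cos t>\frac{t^2}2\cos t$ for $0<t\le\pi/2$. Thus $X_N$ is nonsingular.

The same argument applies to the pair $(I-s(I-W),sA)$ for every $s\in[0,1]$. The corresponding matrices $X_N$ are symmetric, nonsingular, and continuous in $s$, and they equal $NI$ at $s=0$. So they are all positive definite.
\end{proof}

The proof below finds an unstable eigenvalue by following a symmetric matrix until it becomes singular, a device used for primal--dual methods in \cite{HRL18}. For (b) and (c) we use the product formula from the proof of the consensus inequality in \cite{FJ24}. The cancellation used in (c) is due to \cite{KLS21}.

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
\emph{Case (a).} Start a period with $\bx^{(0)}=J\bx^{(0)}$ and $\alpha\bg^{(0)}=\gamma$. Then $u:=\bx^{(N)}-\bx^{(0)}=-X_N\gamma$ and $\alpha J\bg^{(N)}=J(\gamma+Au)$. The averaging step gives
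\[
\delta:=\bx^{(\tau)}-\bx^{(0)}=J(u-\gamma-Au),\qquad
\alpha\bg^{(\tau)}=J(\gamma+Au)+A(\delta-u)=(RJ-SX_N)\gamma,
\]
where $R=I-A$ and $S=JA+AJ-AJA-A$ are symmetric. Choose $\psi$ so that $\rho$ is the largest eigenvalue of $\bar R:=JRJ=J-\bar A$. For $z>\rho$ we have $(zI-RJ)^{-1}=z^{-1}(I+RJ(zI-\bar R)^{-1}J)$. Together with $JS=\bar AJR$, this yields
\[
T(z):=X_N^{-1}+(zI-RJ)^{-1}S=X_N^{-1}+\frac1z\Big(S+RJ(zI-\bar R)^{-1}\bar AJR\Big).
\]
This matrix is symmetric, because $\bar R$ and $\bar A$ commute. Since $JR\psi=\rho\psi$,
\[
\ip{\psi}{T(z)\psi}=\frac{\rho^2(1-\rho)}{z(z-\rho)}+O(1)\to-\infty\qquad\text{as }z\downarrow\rho .
\]
As $z\to\infty$, $T(z)\to X_N^{-1}\succ0$ by Lemma~\ref{lem:pos}. Hence $T(z)X_N\gamma=0$ for some $z>\rho$ and $\gamma\ne0$, which means $(RJ-SX_N)\gamma=z\gamma$. The displacement $\delta$ depends only on $\gamma$, so we may choose $\bx^{(0)}=\delta/(z-1)$. Each period then multiplies the whole state by $z>1$. The conserved quantity $J(\alpha\bg-A\bx)$ is also multiplied by $z$, so it is zero and the solution is admissible.

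\emph{Vanilla GT.} The symmetric matrix $W^{-1}(zI-W)^2+(z-1)A$ is positive definite for large $z$, and at $z=\rho$ its quadratic form vanishes on $\psi$. So it has a null vector $u\ne0$ for some $z\ge\rho$. Then $\bx^{(k)}=z^ku$ and $\alpha\bg^{(k)}=\bx^{(k)}-W^{-1}\bx^{(k+1)}$ form a growing solution, which is admissible for the same reason as above.

\emph{Cases (b) and (c).} Put $\eta=\alpha L\le\frac12$ and $\kappa=(1-\frac54\eta)^{-1}\le\frac83$. Take the admissible solution with $\bx^{(0)}=\psi$ and $\alpha\bg^{(0)}=\bar A\psi$. Let $Y_k=\bar A\bx^{(k)}$ and $\Delta_k=JA\bx^{(k)}$, so that $J\bx^{(k+1)}=J\bx^{(k)}-\Delta_k$. For fixed $k$, let $\Phi_0=0$ and $\Phi_t=t\,(W^{(k-1)}-J)\cdots(W^{(k-t)}-J)$. Since $\hat\bx^{(0)}=\hat\bg^{(0)}=0$, unrolling \eqref{eq:gt} and summing by parts gives
\begin{align}
\hat\bx^{(k)}&=-\sum_{t=1}^{k-1}\Phi_tA\big(\bx^{(k-t)}-\bx^{(k-t-1)}\big)\nonumber\\
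&=-\sum_{t=1}^{k-1}(\Phi_t-\Phi_{t-1})A\hat\bx^{(k-t)}+\sum_{t=1}^{k-1}\Phi_tA\Delta_{k-t-1}.\label{eq:unroll}
\end{align}
Define $\Gamma_1=\sum_t\kappa^t\|\Phi_t-\Phi_{t-1}\|_2$ and $\Gamma_2=\sum_t\kappa^{t+1}\|\Phi_t\|_2$. We verify at the end that, for every $k$,
\begin{equation}\label{eq:gain}
\eta\Gamma_1+5\eta^2\Gamma_2\le1 .
\end{equation}

We claim that $\eta\|\hat\bx^{(k)}\|\le\frac14\|Y_k\|$ for all $k$. Suppose this holds for all $j<k$. For those $j$ we have $\|\Delta_j-Y_j\|\le\frac14\|Y_j\|$, and $Y_{j+1}=Y_j-\bar A\Delta_j$ gives $\|Y_j\|\le\kappa\|Y_{j+1}\|$. Then \eqref{eq:unroll} gives $\eta\|\hat\bx^{(k)}\|\le\frac14(\eta\Gamma_1+5\eta^2\Gamma_2)\|Y_k\|$, which proves the claim.

Let $Q_k=-\ip{\bx^{(k)}}{\bar A\bx^{(k)}}$, and let $\nu$ be the smallest modulus of a negative eigenvalue of $\bar A$. Then $\|Y_k\|^2\ge\nu Q_k$. Since $\|\bar A\|_2\le1$,
\[
Q_{k+1}\ge Q_k+2\ip{Y_k}{\Delta_k}-\|\Delta_k\|^2=Q_k+\|Y_k\|^2-\|\Delta_k-Y_k\|^2\ge\big(1+\tfrac{15}{16}\nu\big)Q_k .
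\]
As $Q_0=\rho-1>0$, the solution grows exponentially.

It remains to check \eqref{eq:gain}. Note that $\|\Phi_t\|_2\le t\beta^t$, and $\Phi_t=0$ for $t\ge\tau$.

In case (b), let $\Sigma=\sum_{t=1}^{\tau-1}t(\kappa\beta)^t$. If $\kappa\beta\le\frac12$, then $\Sigma\le(\tau-1)\kappa\beta\le\frac23\beta\tau^2$. Otherwise $\beta>\frac3{16}$, so $\eta\le\frac{16}{27\tau^2}$ and $\kappa^{\tau-1}\le(1-\frac54\eta(\tau-1))^{-1}\le\frac43$. This again gives $\Sigma\le\frac23\beta\tau^2$. Since $\Gamma_1\le(1+\kappa)\Sigma$ and $\Gamma_2\le\kappa\Sigma$, the left side of \eqref{eq:gain} is at most $\frac{31}3\eta\Sigma\le\frac{62}{81}$.

In case (c), $\kappa\le\exp(\frac1{7m})\le1.16$. For $0\le s<\tau$ put $\sigma_s=\kappa^s\beta^{s/2}$. If $m=\tau$, then $\sigma_s\le1.16$; otherwise $\sigma_s\le\exp(-\frac{5s}{14m})$. In both cases $\max_s\sigma_s\le1.16$ and $\sum_s\sigma_s\le3.8m$. The inequality $s(1-\lambda)\lambda^{s/2}\le1$ for $\lambda\in[0,1]$ gives
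\[
s\beta^s\le m\beta^{s/2},\qquad \max_{0\le\lambda\le\beta}\big|\lambda^{s+1}-s(1-\lambda)\lambda^s\big|\le\beta^{s/2}.
\]
So $\|\Phi_{s+1}-\Phi_s\|_2\le\beta^{s/2}$ until the product first contains an averaging step. At that one index the norm is at most $m\beta^{s/2}$, and afterwards it is zero. Hence $\Gamma_1\le\kappa(3.8+1.16)m\le6m$ and $\Gamma_2\le3.8\kappa m^2\le5m^2$. The left side of \eqref{eq:gain} is at most $0.6+0.25$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The maximizer in Theorem~\ref{thm:ascent}(b) is a linearly stable strict saddle, which proves the first claim. For the second, use Lemma~\ref{lem:hub} with $m=\tau$ and $\beta=1-\omega/n$. The proof of Theorem~\ref{thm:ascent} then gives a linearly stable maximizer on a star, with $\alpha L=25/\tau$. As $n,\tau\to\infty$, the square root in \eqref{eq:pi} tends to one, while $(\tau-1)\omega\le7\pi/6+o(1)$.
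\end{proof}

For the ATC form nothing carries over between periods, so the reversal must occur within a single period. We construct a network on which vanilla GT is stable but temporarily moves the average uphill.

\begin{proof}[Proof of Theorem~\ref{thm:atc}]
By Lemma~\ref{lem:drift}, it suffices to check internal stability and the sign of the drift for the three methods. Take $d=1$ and $f(x)=px$. In this proof $\ip{y}{z}=\frac1n\sum_iy_iz_i$. We work with $W=I-\delta\cL$ and $\alpha h=\delta a$, where $\delta=T/\tau$ for a fixed $T>0$ chosen below. Replacing $(\cL,a)$ by $(T\cL,Ta)$ gives the form in the theorem.

\emph{Step 1: the limit equation.} Put $A=\mathrm{diag}(a)$, $\gamma=\alpha\bg/\delta$, and $q=\alpha p/\delta$. A gossip step is the linear map
\[
\bx^+=W(\bx-\delta\gamma),\qquad \gamma^+=W\big(\gamma+A(\bx^+-\bx)\big).
\]
It equals $I+\delta\mathcal G+O(\delta^2)$, where $\mathcal G$ generates the system $\dot\bx=-\cL\bx-\gamma$, $\dot\gamma=-\cL\gamma+A\dot\bx$. Admissibility means $\bar\gamma=q+\ip{a}{u}$, where $u=\hat\bx$. Eliminating $\hat\gamma$ gives
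\begin{equation}\label{eq:ode}
\ddot u+\big(2\cL+(I-J)A\big)\dot u+\cL^2u=\bar\gamma\,a,\qquad \bar\gamma=q+\ip{a}{u},\qquad \dot{\bar x}=-\bar\gamma .
\end{equation}
For the solution with $u(0)=\dot u(0)=0$, write $\bar x(t)-\bar x(0)=-qM(t)$.

\emph{Step 2: the network.} Split the agents into groups $\cV_1,\cV_2,\cV_3$ containing fractions $\vartheta/5$, $(1-\vartheta)/5$, and $4/5$ of them. Let $e_1$ and $e_2$ be constant on each group, with values
\[
e_1=\Big(-\sqrt{5(1-\vartheta)/\vartheta},\ \sqrt{5\vartheta/(1-\vartheta)},\ 0\Big),\qquad e_2=\big(2,\ 2,\ -\tfrac12\big).
\]
Then $\ones,e_1,e_2$ are orthonormal. Let $J_2$ average within $\cV_1\cup\cV_2$ and within $\cV_3$, and let $J_3$ average within each of the three groups. For $b>0$ and $l>1$, put
\[
a=be_1-\tfrac45e_2,\qquad \cL=(I-J)+(l-1)(I-J_2)+\|a\|_\infty(I-J_3).
\]
This is the Laplacian of a connected graph with nonnegative weights, and $\cL e_1=le_1$, $\cL e_2=e_2$.

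A vector that is supported in one group and has zero sum decouples in \eqref{eq:ode}. Its characteristic polynomial is $s^2+(2l'+a_i)s+l'^2$ with $l'=l+\|a\|_\infty$, so it decays. On the remaining directions,
\[
\ip{e_1}{Ae_1}=b\,\frac{\sqrt5\,(2\vartheta-1)}{\sqrt{\vartheta(1-\vartheta)}}-\frac85,\qquad \ip{e_1}{Ae_2}=2b,\qquad \ip{e_2}{Ae_2}=-\frac65 .
\]
For a large parameter $\Lambda$, take $b^2=12500\Lambda^2$ and $l^2=\Lambda^2+5b^2$. Choose $\vartheta\in(0,1)$, for now real, so that $2l+\ip{e_1}{Ae_1}=2\Lambda$. In the basis $(e_1,e_2)$, the left side of the first equation in \eqref{eq:ode} has symbol
\[
P(s)=\begin{bmatrix}(s+\Lambda)^2+5b^2&2bs\\ 2bs&s^2+\frac45s+1\end{bmatrix},
\]
and $a$ has coordinates $\tilde a=(b,-\frac45)^\tran$. Direct expansion gives
\begin{align*}
\chi_0(s)&:=\det P(s)=(s+\Lambda)^2\big(s^2+\tfrac45s+1\big)+12500\Lambda^2(s^2+4s+5),\\
\chi(s)&:=\det\big(P(s)-\tilde a\tilde a^\tran\big)=(s+\Lambda)^2\big(s^2+\tfrac45s+\tfrac9{25}\big)+10^4\Lambda^2 .
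\end{align*}
Here $\chi$ is the characteristic polynomial of the $u$-dynamics on these directions. The transfer function from $q$ to $\bar\gamma$ is $1/(1-\tilde a^\tran P^{-1}\tilde a)=\chi_0/\chi$, so $M$ has Laplace transform $\widetilde M(s)=\chi_0(s)/(s^2\chi(s))$.

\emph{Step 3: stability and a change of sign.} As $\Lambda\to\infty$, we have $\chi(s)/\Lambda^2\to s^2+\frac45s+\frac9{25}+10^4$ and $\chi(\Lambda s)/\Lambda^4\to s^2(s+1)^2$. Thus two roots of $\chi$ have real part tending to $-\frac25$, and the other two are $-\Lambda(1+o(1))$. Moreover,
\[
\widetilde M(s)\to\frac{s^2+\frac45s+1+12500(s^2+4s+5)}{s^2\big(s^2+\frac45s+\frac9{25}+10^4\big)} .
\]
At $s=1$ this limit is less than $13$. At $s=1+100\mathrm i$, the numerator divided by $s^2$ has modulus above $11900$, and the other factor in the denominator is $2.16+280\mathrm i$. So the limit has modulus above $40$ there.

Fix $\Lambda$ so large that all roots of $\chi$ have negative real part and $|\widetilde M(1+100\mathrm i)|>\widetilde M(1)$. Both properties survive a small change of $\vartheta$ to a rational number, and we then choose $n$ so that the group sizes are integers. The function $M$ grows at most linearly. If it were nonnegative, we would have
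\[
|\widetilde M(1+100\mathrm i)|\le\int_0^\infty \exp(-t)M(t)\,dt=\widetilde M(1).
\]
Hence $M(T)<0$ for some $T>0$.

\emph{Step 4: the three methods.} With gossip alone, the map on $(\hat\bx,\hat\gamma)$ has linear part $I+\delta\hat{\mathcal G}+O(\delta^2)$, and all eigenvalues of $\hat{\mathcal G}$ have negative real part. So the method is internally stable for small $\delta$. For fixed $q$, its steady state converges to that of \eqref{eq:ode} as $\delta\to0$. Its drift therefore tends to $\chi_0(0)/\chi(0)>0$.

With averaging, each period ends at $\hat\bx=0$ and $\bg=p\ones$, so both remaining methods are internally stable. If $W$ is replaced by $I$, then $g_i^{(k)}=(1-\delta a_i)^kp$ within a period, and the drift is $\frac1n\sum_i\sum_{k<\tau}(1-\delta a_i)^k$. This is positive for small $\delta$. With both gossip and averaging, $\bar x$ moves in one period exactly as it would in $\tau$ gossip steps from $\hat\bx=\hat\gamma=0$. Since $(I+\delta\mathcal G+O(\delta^2))^\tau\to\exp(T\mathcal G)$, the drift satisfies $\delta\mu\to M(T)<0$.
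\end{proof}

\section{Numerical example}\label{sec:exp}

The experiments in \cite{FJ24} include a star with $n=64$ agents and period $\tau=20$. The reversal already occurs at this size, for suitable weights and costs. Give each edge the weight $1/320$, which is \eqref{eq:hub} with $\omega=1/5$ and $\beta=319/320$. Table~\ref{tab:star} evaluates \eqref{eq:osc} and \eqref{eq:mu} for three hub curvatures. The entries come from these formulas, not from simulation, and the proofs do not use them.

\begin{table}[ht]
\centering
\begin{tabular}{c|cc|cc}
 & \multicolumn{2}{c|}{Vanilla GT} & \multicolumn{2}{c}{GT-PGA}\\
$a$ & $\lambda(\lambda+e)$ & drift over $20$ iterations & $\theta$ & drift over one period\\ \hline
$0$ & $0.6400$ & $20.0$ & $0$ & $20.0$\\
$0.45$ & $0.9917$ & $21.4$ & $0.880$ & $5.1$\\
$0.46$ & $0.9995$ & $21.4$ & $0.948$ & $-22.1$
\end{tabular}
\caption{Drifts on the star with $n=64$ and $\tau=20$. Both methods are internally stable in every row.}
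\label{tab:star}
\end{table}

At $a=0.46$, which is compatible with $\alpha\le1/(2L)$, GT-PGA climbs about as fast as vanilla GT descends. The table also shows that the effect on this network is a resonance, confined to a narrow range of curvatures. The range is an open interval, because internal stability and the sign of the drift persist under small perturbations.

\section{Conclusion}\label{sec:conclusion}

Periodic global averaging can make gradient tracking maximize its objective while the first-order error measure decays at the usual rate. In the worst case over symmetric positive definite mixing matrices, strict saddles can first become stable at a stepsize of order $\max\{1/\tau,1-\beta\}/L$, provided $m\ge50$. For small $\omega$ and $\alpha L$, they can first become stable at a period between about $\pi/\omega$ and $7\pi/(6\omega)$. The ATC form can be reversed as well, on an instance where gossip alone and averaging alone both succeed.

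We have not determined the exact constant between $\pi$ and $7\pi/6$, and our instability results are local and noiseless. The examples use tuned weights and an objective that is much flatter than the local costs. Whether the reversal can occur on a ring or a grid with standard weights remains open.

\end{document}
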